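# COMPACT OPERATORS FOR WHICH GMRES WITH THE DISCREPANCY PRINCIPLE REGULARIZES ONLY UNDER FINITE TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Lewis and Reichel proved that the GMRES method, stopped by the discrepancy principle with a large enough constant $\alpha$, is a regularization method if the Krylov subspace of the error-free right-hand side has finite dimension. We construct compact injective operators for which this condition is also necessary, for every right-hand side in the range and whatever the value of $\alpha$. They have complete systems of eigenvectors. Any compact injective selfadjoint operator with simple eigenvalues becomes such an operator after an arbitrarily small perturbation that preserves the eigenvalues. The condition numbers of the eigenvalues can tend to infinity arbitrarily slowly, but cannot stay bounded. For compact injective operators with a Riesz basis of eigenvectors of condition number at most $\kappa$, the Krylov condition can be dropped when $\alpha>(\kappa+\kappa^{-1})/2$, and this threshold cannot be lowered.

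**Key words.** Ill-posed problems, GMRES, discrepancy principle, Arnoldi breakdown, biorthogonal systems.

**AMS subject classifications.** 65F10, 65J20, 47A52

## 1. Introduction.

Throughout this paper $A$ is a bounded injective linear operator on a real, separable, infinite-dimensional Hilbert space $\mathcal X$ with inner product $\langle\cdot,\cdot\rangle$. We consider the equation
$$Ax=b,\tag{1.1}$$
where $b$ belongs to the range $\mathcal R(A)$. The problem is ill-posed when $A$ is compact. The available data are a noise level $\delta>0$ and an element $b^\delta\in\mathcal X$ with
$$\|b-b^\delta\|\le\delta.\tag{1.2}$$

The GMRES method [13], started at $x_0^\delta=0$, chooses its $m$th iterate $x_m^\delta$ to minimize $\|b^\delta-Ax'\|$ over $x'\in\operatorname{span}\{b^\delta,\dots,A^{m-1}b^\delta\}$. We write $\mathcal K(A,y)=\operatorname{span}\{A^jy:j\ge0\}$ and call the dimension of this space the *grade* of $y$. Thus $y$ has finite grade exactly when the Arnoldi process for $\{A,y\}$ breaks down.

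**Definition (Discrepancy Principle).** *Given $\alpha>0$, an element $x'$ satisfies the discrepancy principle if $\|b^\delta-Ax'\|\le\alpha\delta$.*

**Stopping Rule 1.1.** *Stop at the first index $m=m_\delta\ge0$ for which $x_m^\delta$ satisfies the discrepancy principle.*

Admitting the index $0$ makes no difference when $b\neq0$ and $\delta$ is small. We call GMRES a *regularization method for $\{A,b\}$ with constant $\alpha$* if the rule terminates for all small $\delta$ and all data (1.2), and
$$\lim_{\delta\searrow0}\ \sup_{\|b-b^\delta\|\le\delta}\|x-x^\delta_{m_\delta}\|=0.\tag{1.3}$$

Calvetti, Lewis and Reichel [3, Theorem 3.11] established (1.3) under two hypotheses. The first is that $b$ has finite grade $\ell$. The second is that $\alpha\ge\|p_\ell(A)\|$, where $p_\ell$ is the polynomial of degree $\ell$ with $p_\ell(0)=1$ and $p_\ell(A)b=0$. No counterpart of the first hypothesis is needed in the theory of conjugate gradient type methods for selfadjoint problems; see Nemirovskii [12] and Hanke [7]. It is motivated in [3] by the shift operator, for which GMRES stagnates even on exact data. One might therefore expect that, for a compact operator with a complete system of eigenvectors, it could be replaced by smoothness of $x$ or by fast convergence on exact data.

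Later work has clarified other aspects of the method. Jensen and Hansen [9] and Gazzola et al. [5] show that its success on nonsymmetric problems depends strongly on the problem. Gazzola, Novati and Russo [6] bound the residual for noisy data, assuming bounds on the residual polynomials for exact data. Caruso and Michelangeli [4] give examples in which perturbations create or destroy the property $x\in\overline{\mathcal K(A,b)}$. These results do not decide whether the first hypothesis can be relaxed in the way just described.

We show that it cannot. Our main result, Theorem 3.3, provides compact injective operators with complete systems of eigenvectors such that, for every $b\in\mathcal R(A)$ and every $\alpha>1$,
$$\text{GMRES is a regularization method for }\{A,b\}\iff b\text{ has finite grade}.$$
The right-hand sides of finite grade are dense. For every other $b\in\mathcal R(A)$ and every $\alpha>0$, the supremum in (1.3) is infinite along a sequence of noise levels tending to zero. The same failure occurs for any method that selects an element of $\mathcal K(A,b^\delta)$ satisfying the discrepancy principle.

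The construction adapts the banded biorthogonal system of Larson and Wogen [10]. It is classical that a compact operator with complete eigenvectors can have invariant subspaces that are not spanned by eigenvectors; see Markus [11]. Here such a defect has to be within reach of the noise from every right-hand side of infinite grade.

Section 2 shows that the second hypothesis of [3] can be replaced by $\alpha>1$ when $A$ is compact with algebraically simple eigenvalues. Section 3 contains the construction. Section 4 shows that the conditioning of its eigenvalues is best possible, and determines the threshold for $\alpha$ for compact operators with a Riesz basis of eigenvectors of given condition number.

## 2. The GMRES method.

Let $\Pi_m$ be the set of complex polynomials of degree at most $m$, and let $\Pi_m^{(0)}=\{p\in\Pi_m:p(0)=1\}$. For $p\in\Pi_m^{(0)}$ put $q_p(t)=(1-p(t))/t$. The sum of the moduli of the coefficients of $p$ is denoted by $|p|_1$. We complexify $\mathcal X$ when necessary.

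We have $x_m^\delta=q_p(A)b^\delta$, where the *discrepancy polynomial* $p$ minimizes $\|p(A)b^\delta\|$ over $\Pi_m^{(0)}$. Complex coefficients do not lower this minimum, since $A$ and $b^\delta$ are real. If $m_\delta\ge1$, the rule was not satisfied at step $m_\delta-1$, and therefore
$$\|s(A)b^\delta\|\ge|s(0)|\,\alpha\delta,\qquad s\in\Pi_{m_\delta-1}.\tag{2.1}$$
If $b^\delta$ has finite grade, the injective operator $A$ maps $\mathcal K(A,b^\delta)$ onto itself. The discrepancy then vanishes after finitely many steps, so the rule terminates.

In the next two lemmas, $b^\delta\in\mathcal X$ and $\delta>0$ are arbitrary.

**Lemma 2.1.** *Let $0<\theta<1$. Assume that $g\in\Pi_n^{(0)}$ satisfies $|g|_1\le G$ and $\|g(A)b^\delta\|\le\theta\alpha\delta$. Then $m_\delta\le n$ and*
$$\|x^\delta_{m_\delta}-q_g(A)b^\delta\|\le C\alpha\delta,$$
*where $C$ depends only on $n$, $G$, $\theta$ and $\|A\|$.*

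*Proof.* The minimization property gives $m_\delta\le n$. Let $p$ be the discrepancy polynomial at step $m_\delta$. The identity $q_p-q_g=q_pg-q_gp$ yields
$$\|x^\delta_{m_\delta}-q_g(A)b^\delta\|\le(\|q_p(A)\|+\|q_g(A)\|)\,\alpha\delta .$$
It remains to bound $|p|_1$, and we may assume $m_\delta\ge1$.

Put $a=\|A\|+1$. The function $f\mapsto\max_{a\le R\le2a}\min_{|\zeta|=R}|f(\zeta)|$ is continuous and homogeneous on $\Pi_n$, and positive for $f\ne0$. Hence there are $c=c(n,a)>0$ and $R\in[a,2a]$ such that $|p|\ge c|p|_1$ on $|\zeta|=R$. Define
$$s(t)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{p(\zeta)-p(t)}{\zeta-t}\,\frac{g(\zeta)}{p(\zeta)}\,d\zeta,\qquad 
w(t)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{g(\zeta)}{p(\zeta)}\,\frac{d\zeta}{\zeta-t}.$$
Then $s\in\Pi_{m_\delta-1}$, and $s=g-wp$ for $|t|<R$. On the contour, $\|(\zeta I-A)^{-1}\|\le1$ and $|\zeta|^{-1}\le1$. Thus both $\|w(A)\|$ and $|w(0)|$ are at most
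$$\eta=\frac{G(2a)^{n+1}}{c|p|_1}.$$
By (2.1),
$$(1-\eta)\alpha\delta\le\|s(A)b^\delta\|\le(\theta+\eta)\alpha\delta.$$
Therefore $\eta\ge(1-\theta)/2$, which bounds $|p|_1$. □

For compact $A$ we will use the following consequence of Runge's theorem and the Riesz functional calculus. If $f$ is locally constant on the spectrum, then there are polynomials $g_k$ with $g_k\to f$ on the spectrum and $\|g_k(A)-f(A)\|\to0$. Indeed, the spectrum lies in the interior of a finite union of disjoint closed disks, to each of which $f$ extends as a constant.

The norm of the spectral projector of an algebraically simple eigenvalue is called the *condition number* of that eigenvalue.

**Lemma 2.2.** *Let $A$ be compact. Let $\lambda_1,\dots,\lambda_N$ be distinct algebraically simple eigenvalues with spectral projectors $P_j$, put $P=\sum_jP_j$, and let $0<\tau<\alpha$. There is a constant $C$, depending only on $A$, these eigenvalues, $\tau$ and $\alpha$, with the following property. If $\tilde x\in\mathcal R(P)$ and*
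$$\|b^\delta-A\tilde x\|\le\tau\delta,\qquad\|P_jb^\delta\|\ge\delta,\quad1\le j\le N,$$
*then Stopping Rule 1.1 terminates and $\|x^\delta_{m_\delta}-\tilde x\|\le C\delta$.*

*Proof.* Fix $\eta>0$ so small that
$$\theta:=\frac\tau\alpha\Big(1+\eta\sum_j(1+\tau\|P_j\|)\Big)<1.$$
Runge approximation, followed by a small correction by interpolation, gives polynomials $g_j$ with
$$g_j(0)=0,\qquad g_j(\lambda_j)=1,\qquad g_j(\lambda_k)=0\ \ (k\ne j,\ k\le N),\qquad\|g_j(A)-P_j\|\le\eta.$$
They do not depend on the data, and $g_j(A)-P_j$ vanishes on $\mathcal R(P)$.

Let $d=b^\delta-A\tilde x$. Since $P_j$ has rank one, $P_jd=\xi_jP_jb^\delta$ with $|\xi_j|\le\tau\|P_j\|$. It follows that $\sum_j(1-\xi_j)P_jb^\delta=A\tilde x$. The polynomial $g=1-\sum_j(1-\xi_j)g_j$ therefore satisfies $g(0)=1$ and
$$g(A)b^\delta=d-\sum_j(1-\xi_j)(g_j(A)-P_j)d,\qquad\|g(A)b^\delta\|\le\theta\alpha\delta .$$
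The degree and coefficients of $g$ are bounded independently of the data, so Lemma 2.1 applies. Finally,
$$q_g(A)b^\delta-\tilde x=q_g(A)d-g(A)\tilde x,\qquad g(A)\tilde x=(A|_{\mathcal R(P)})^{-1}\big(g(A)b^\delta-g(A)d\big).$$
The norms of both expressions are bounded by fixed multiples of $\delta$. □

**Theorem 2.3.** *Let $A$ be compact, with all eigenvalues algebraically simple, and let $b$ have finite grade. Then GMRES is a regularization method for $\{A,b\}$ with every constant $\alpha>1$, and the supremum in (1.3) is $O(\delta)$.*

*Proof.* The restriction of $A$ to $\mathcal K(A,b)$ is invertible and diagonalizable. Hence $b$ is a finite sum of nonzero components $P_jb$, and $x$ lies in their span. For small $\delta$, all data (1.2) satisfy $\|P_jb^\delta\|\ge\delta$ for these $j$. Apply Lemma 2.2 with $\tilde x=x$ and $\tau=1$. □

For comparison, if $b$ is an eigenvector for a small eigenvalue $\lambda$, the condition of [3] requires $\alpha\ge\|I-A/\lambda\|\ge\|A\|/|\lambda|-1$.

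## 3. Operators for which finite grade is necessary.

Let $D$ be compact, selfadjoint and injective, with simple eigenvalues $\lambda_1,\lambda_2,\dots$ and a corresponding orthonormal basis of eigenvectors $e_1,e_2,\dots$. Fix $\epsilon>0$ and numbers $\omega_j\ge1$ with $\omega_j\to\infty$.

Choose integers $0\le j_0<j_1<\cdots$ such that $j_n-j_{n-1}=2\nu_n$, with integers $\nu_1\le\nu_2\le\cdots$, and
$$|\lambda_j|\le\epsilon\,2^{-n^2}16^{-n-2},\qquad\omega_j\ge16^{n+2}\qquad\text{for } j>j_{n-1},\ n\ge1.\tag{3.1}$$
The indices $j\le j_0$ form *level* $0$, and the indices $j_{n-1}<j\le j_n$ form level $n$. Let $E_n$ be the orthogonal projector onto the span of the $e_j$ of level $n$. Let $\mathcal F$ be the space of finite linear combinations of the $e_j$.

For $n\ge1$, arrange the basis vectors of level $n$ in pairs $e^+_{n,i},e^-_{n,i}$, $1\le i\le\nu_n$, and set
$$a_{n,i}=\frac{e^+_{n,i}+e^-_{n,i}}{\sqrt2},\qquad h_{n,i}=\frac{e^+_{n,i}-e^-_{n,i}}{\sqrt2}.$$
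We put $a_{n,i}=0$ if $n\le0$ or $i>\nu_n$. Define $T:\mathcal F\to\mathcal F$ to be zero on level $0$, and
$$Ta_{n,i}=0,\qquad Th_{n,i}=4^n(2a_{n-1,i}-a_{n-2,i}).\tag{3.2}$$
Its transpose $T':\mathcal F\to\mathcal F$ is zero on level $0$, and
$$T'h_{n,i}=0,\qquad T'a_{n,i}=4^n(8h_{n+1,i}-16h_{n+2,i}).\tag{3.3}$$
Both maps have square zero. Introduce
$$u_j=(I+T)e_j,\qquad f_j=(I-T')e_j,\qquad P_j=\langle\,\cdot\,,f_j\rangle u_j,$$
and
$$A_n=\sum_{j\text{ of level }n}\lambda_jP_j,\qquad A=\sum_{n\ge0}A_n,\qquad B_k=\sum_{n\ge k}A_n.\tag{3.4}$$

**Lemma 3.1.** *The operator $A$ is compact and injective, $\|A-D\|<\epsilon$, and*
$$\|B_k\|\le2\epsilon\,2^{-k^2},\qquad k\ge1.\tag{3.5}$$
*Its eigenvalues are the $\lambda_j$. They are algebraically simple, with spectral projectors $P_j$, and $\|P_j\|\le\omega_j$. The eigenvectors $u_j$ of $A$ span $\mathcal F$, as do the eigenvectors $f_j$ of $A^*$. The elements of finite grade are exactly those of $\mathcal F$.*

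*Proof.* The maps $I+T$ and $I-T$ are inverse to each other on $\mathcal F$, and so are $I+T'$ and $I-T'$. Hence the systems $\{u_j\}$ and $\{f_j\}$ are biorthogonal, and each spans $\mathcal F$.

For $n\ge1$, formulas (3.2) and (3.3) give $\|(I+T)E_n\|\le3\cdot4^n$ and $\|(I-T')E_n\|\le19\cdot4^n$. Consequently, for any scalars $c_j$,
$$\Big\|\sum_{j\text{ of level }n}c_jP_j\Big\|\le16^{n+2}\max_j|c_j|.$$
By (3.1), we have $\|P_j\|\le\omega_j$ on level $n$ and $\|A_n\|\le\epsilon2^{-n^2}$. On level $0$ the $P_j$ are orthogonal projectors, and $A_0=DE_0$. This proves compactness, (3.5), and
$$\|A-D\|\le\epsilon(1+16^{-3})\sum_{n\ge1}2^{-n^2}<\epsilon.$$

Biorthogonality gives $Au_j=\lambda_ju_j$ and $A^*f_j=\lambda_jf_j$. If $(A-\lambda I)^ky=0$, then $(\lambda_j-\lambda)^k\langle y,f_j\rangle=0$ for every $j$. The $f_j$ are complete, so $y=P_jy$ if $\lambda=\lambda_j$, and $y=0$ if $\lambda$ is none of the $\lambda_j$. This proves injectivity and the statements on eigenvalues and projectors. It also shows that every finite-dimensional invariant subspace is spanned by finitely many $u_j$, which gives the last assertion. □

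The next lemma is the main step. It produces data for which the discrepancy can be made small only by an element of very large norm.

**Lemma 3.2.** *Let $N\ge1$, and let $v$ belong to the span of the levels $0,\dots,N$, with $E_Nv\ne0$. For every $k\ge N+2$ there is $y\in\mathcal F$ such that*
$$\|y-v\|\le4^{-N}\|E_Nv\|\tag{3.6}$$
*and*
$$\|y-Ax'\|+\|B_k\|\,\|x'\|\ge\tfrac12\|E_Nv\|\qquad\text{for all }x'\in\mathcal K(A,y).\tag{3.7}$$

*Proof.* For $1\le i\le\nu_N$, choose the sign $\sigma_i$ so that $\beta_i=\langle v,e^{\sigma_i}_{N,i}\rangle$ has the larger modulus of the two possible values. With $\beta=(\sum_i\beta_i^2)^{1/2}$,
$$\|E_Nv\|/\sqrt2\le\beta\le\|E_Nv\|.$$
All sums over $i$ below run from $1$ to $\nu_N$. Define
$$w=-2\cdot4^{-N-2}\sum_i\beta_i\sum_{n=N+2}^{k+1}2^{N+2-n}e^+_{n,i},\qquad y=v+w,$$
$$z=\sum_i\beta_i\Big(e^{\sigma_i}_{N,i}+\sum_{n>N}2^{N-n}e^-_{n,i}\Big).$$
Then $\|w\|\le4^{-N-1}\beta/\sqrt3$, which gives (3.6). Moreover, $w$ is orthogonal to $z$, and
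$$\langle y,z\rangle=\beta^2,\qquad\|z\|=2\beta/\sqrt3.\tag{3.8}$$

Write $y=\sum_jc_ju_j$, where $c_j=\langle(I-T)y,e_j\rangle$. We claim that
$$c_j\langle u_j,z\rangle=0\qquad\text{for every }j\text{ of level less than }k.\tag{3.9}$$

Consider first the coefficients $c_j$. The sum for $Tw$ telescopes:
$$Tw=-\sqrt2\sum_i\beta_i\sum_{n=N+2}^{k+1}2^{n-N-2}(2a_{n-1,i}-a_{n-2,i})
=\sqrt2\sum_i\beta_i\big(a_{N,i}-2^{k-N}a_{k,i}\big).$$
The vector $Tv$ involves only levels below $N$. From $(I-T)y=v-Tv+w-Tw$ we see that $c_j=0$ in the following cases:

- $e_j=e^{\sigma_i}_{N,i}$;
- $j$ has level $N+1$;
- $e_j$ has superscript $-$ and level $n$, with $N+2\le n<k$.

We turn to the second factor in (3.9). We have $\langle a_{n,i},z\rangle=2^{N-n}\beta_i/\sqrt2$ for $n\ge N$ and $i\le\nu_N$, and $\langle a_{n,i},z\rangle=0$ otherwise. By (3.2), $\langle Th_{n,i},z\rangle=0$ unless $n=N+1$. Outside level $N+1$ we therefore have $\langle u_j,z\rangle=\langle e_j,z\rangle$. This vanishes in the following cases:

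- $j$ has level less than $N$;
- $e_j=e^{-\sigma_i}_{N,i}$;
- $e_j$ has superscript $+$ and level at least $N+2$.

The two lists cover all indices of level less than $k$, which proves (3.9).

Now let $x'=q(A)y$ for a polynomial $q$. By (3.9), the vector
$$(A-B_k)x'=\sum_{j\text{ of level}<k}\lambda_jq(\lambda_j)c_ju_j$$
is orthogonal to $z$. Thus $\langle y,z\rangle=\langle y-Ax',z\rangle+\langle B_kx',z\rangle$, and (3.8) yields
$$\|y-Ax'\|+\|B_k\|\|x'\|\ge\frac{\sqrt3}{2}\beta\ge\frac12\|E_Nv\|.\qquad□$$

**Theorem 3.3.** *Let $D$ be a compact injective selfadjoint operator with simple eigenvalues $\lambda_j$. Let $\epsilon>0$ and $1\le\omega_j\to\infty$. There is a compact injective operator $A$ with $\|A-D\|<\epsilon$, whose eigenvalues are the $\lambda_j$, algebraically simple and with condition numbers at most $\omega_j$. Both $A$ and $A^*$ have complete systems of eigenvectors, and the following holds for every $b\in\mathcal R(A)$.*

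*(i) If $b$ has finite grade, then GMRES is a regularization method for $\{A,b\}$ with every constant $\alpha>1$, and the error is $O(\delta)$.*

*(ii) If $b$ has infinite grade, then GMRES is not a regularization method for $\{A,b\}$ with any constant $\alpha>0$. More precisely, for every $\alpha>0$ there are arbitrarily small $\delta>0$ with the following property. For every $M>0$ there are data $b^\delta$ of finite grade, satisfying (1.2), such that*
$$x'\in\mathcal K(A,b^\delta),\quad\|b^\delta-Ax'\|\le\alpha\delta\quad\Longrightarrow\quad\|x'\|\ge M.$$

*Proof.* Let $A$ be given by (3.4). Lemma 3.1 and Theorem 2.3 prove everything except (ii).

Let $b=Ax$ have infinite grade. Then $b\notin\mathcal F$, so all the numbers $t_N=\|\sum_{n\ge N}E_nb\|$ are positive. The range of $A_n$ lies in the span of the levels $0,\dots,n$. Hence, by (3.5),
$$t_N\le\|B_Nx\|\le2\epsilon\,2^{-N^2}\|x\|.$$
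This decay is faster than geometric, so $t_{N+1}/t_N\to0$ along a subsequence. Along it, $\|E_Nb\|/t_N\to1$, and the positive numbers
$$\delta_N=t_{N+1}+4^{-N}\|E_Nb\|$$
satisfy $\delta_N\to0$ and $\delta_N/\|E_Nb\|\to0$.

Given $\alpha$, take any $N$ in the subsequence so large that $\alpha\delta_N\le\|E_Nb\|/4$, and set $\delta=\delta_N$. Apply Lemma 3.2 to $v=\sum_{n\le N}E_nb$ and put $b^\delta=y$. These data have finite grade, and they satisfy (1.2) by (3.6). By (3.7) and (3.5), every $x'\in\mathcal K(A,b^\delta)$ that satisfies the discrepancy principle has
$$\|x'\|\ge\frac{2^{k^2}}{8\epsilon}\|E_Nb\|.$$
The noise level does not depend on $k$, which can be taken arbitrarily large. Since $b^\delta$ has finite grade, Stopping Rule 1.1 terminates, and the bound applies to $x^\delta_{m_\delta}$. □

Part (ii) applies equally to range restricted GMRES and to the Arnoldi–Tikhonov method, provided that they start at zero, use no preconditioner, and return an element satisfying the discrepancy principle. It concerns worst-case noise, as does (1.3).

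We remark that the failure is not caused by stagnation on exact data. By (3.4), every $v\in\mathcal R(A)$ is the sum, level by level, of its components $P_jv$. By Runge approximation, $P_jx=\lambda_j^{-1}P_jb$ belongs to $\overline{\mathcal K(A,b)}$. Hence the GMRES residuals for exact data tend to zero for every $b\in\mathcal R(A)$, and $x\in\overline{\mathcal K(A,b)}$ whenever $x\in\mathcal R(A)$.

Nor does it help to be close to breakdown. Take $b=\sum_j\beta_ju_j$ with nonzero coefficients. If they decrease fast enough, then $x$ lies in the range of every power of $A$. The $m$th residual norm for exact data is at most
$$\Big\|\prod_{j\le m}(I-A/\lambda_j)\Big\|\sum_{j>m}|\beta_j|\,\|u_j\|,$$
which can be kept below any prescribed positive sequence. Part (ii) still applies.

The number $1$ in part (i) cannot be lowered. For $b\in\mathcal F$ and large $j$, the vector $u_j$ is orthogonal to $\mathcal K(A,b)$. If $\alpha<1$, the data $b^\delta=b+\delta u_j/\|u_j\|$ force the final discrepancy polynomial to satisfy $|p(\lambda_j)|\le\alpha$. Then $\|x^\delta_{m_\delta}\|\ge(1-\alpha)\delta/|\lambda_j|$, which is unbounded in $j$.

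**Corollary 3.4.** *The compact injective operators that have a complete system of eigenvectors in the complexification of $\mathcal X$, and satisfy (i) and (ii) for every right-hand side in their range, are norm dense in the compact operators on $\mathcal X$.*

*Proof.* Every compact operator is a norm limit of operators $F\oplus0$, where $F$ acts on a finite-dimensional subspace and has distinct nonzero eigenvalues. On the orthogonal complement, take $A$ from Theorem 3.3 with arbitrarily small norm, smaller than the moduli of these eigenvalues. Theorem 2.3 gives (i) for $F\oplus A$.

If $(b_0,b_1)$ has infinite grade, so does $b_1$. Use the data $(b_0,b_1^\delta)$, with $b_1^\delta$ from (ii). They have finite grade, and the second component of every element of their Krylov subspace lies in $\mathcal K(A,b_1^\delta)$. Hence (ii) carries over. □

## 4. Conditioning of the eigenvectors.

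The condition numbers in Theorem 3.3 grow as slowly as we please. We first show that, for real simple eigenvalues, (ii) forces them to tend to infinity.

**Theorem 4.1.** *Let $A$ be compact and have infinitely many real, algebraically simple eigenvalues with condition numbers at most $M$. For each $\alpha>2M+3$ there is $b\in\mathcal R(A)$ of infinite grade such that GMRES is a regularization method for $\{A,b\}$ with constant $\alpha$.*

*Proof.* Denote these eigenvalues by $\lambda_j$, their spectral projectors by $P_j$, and corresponding unit eigenvectors by $u_j$. Let $C_N\ge1$ be a constant from Lemma 2.2 for $\lambda_1,\dots,\lambda_N$ and $\tau=2M+3$. Choose $\beta_j>0$ with
$$\beta_{j+1}\le\beta_j/2,\qquad\beta_j\le2^{-j}\min\{|\lambda_j|,1/C_j\}.$$
Put $x=\sum_j\beta_ju_j/\lambda_j$ and $b=Ax$. Since $P_jb\neq0$ for all $j$, the grade of $b$ is infinite.

For small $\delta$, let $N$ be the largest index with $\beta_N\ge(M+1)\delta$, and let $\tilde x$ be the $N$th partial sum of $x$. All data (1.2) satisfy
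$$\|P_jb^\delta\|\ge\beta_j-M\delta\ge\delta\quad(j\le N),\qquad\|b^\delta-A\tilde x\|\le\delta+2\beta_{N+1}\le\tau\delta.$$
By Lemma 2.2, the rule terminates and
$$\|x-x^\delta_{m_\delta}\|\le2^{-N}+C_N\delta\le2^{1-N}.$$
Finally, $N\to\infty$ as $\delta\searrow0$. □

For the remainder of the paper we assume that the eigenvectors form a Riesz basis with condition number at most $\kappa$. That is, after complexification,
$$A=S\Lambda S^{-1},\qquad\Lambda\text{ compact, normal and injective},\qquad\|S\|\|S^{-1}\|\le\kappa.\tag{4.1}$$
Put $\alpha_\kappa=(\kappa+\kappa^{-1})/2$. The following example shows that no constant below $\alpha_\kappa$ works for this whole class.

**Example 4.1.** On $\mathbb R^3$, let $S_0=\operatorname{diag}(\kappa,1,1)$, let $Q_0$ be the orthogonal projector onto the span of $(1,1,0)^T$, and put
$$Q=S_0Q_0S_0^{-1}=\tfrac12(\kappa,1,0)^T(\kappa^{-1},1,0).$$
There is a unit vector $v$ with third entry zero such that $\|Qv\|=\|Q\|=\alpha_\kappa$. On the orthogonal sum of copies of $\mathbb R^3$, define
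$$A=\bigoplus_{j\ge1}\big(2^{-j}(I-Q)+16^{-j}Q\big),\qquad b=\bigoplus_{j\ge1}4^{-j}(0,0,1)^T.$$
Then (4.1) holds and $b\in\mathcal R(A)$.

Let $\alpha<\alpha_\kappa$ and $\delta=8^{-j}$, and obtain $b^\delta$ by adding $\delta v$ to block $j$ of $b$. Suppose that $x'=q_p(A)b^\delta$ satisfies the discrepancy principle. Block $j$ of its discrepancy is
$$4^{-j}p(2^{-j})(0,0,1)^T+\delta\,p(2^{-j})(I-Q)v+\delta\,p(16^{-j})Qv.$$
The third entry gives $|p(2^{-j})|\le\alpha2^{-j}$. The first two entries then give
$$\alpha_\kappa|p(16^{-j})|\le\alpha+\alpha(1+\alpha_\kappa)2^{-j}.$$
Thus there is $c>0$ such that $|1-p(16^{-j})|\ge c$ for all large $j$. Applying $Q$ to block $j$ of $x'$, we obtain
$$\|x'\|\ge\delta\,|q_p(16^{-j})|\ge c\,2^j.$$
Hence (1.3) fails. □

To show that every $\alpha>\alpha_\kappa$ works, we need a substitute for Lemma 2.1 that is independent of the degree. For a finitely supported complex measure $\mu$ with total variation $\|\mu\|$, write
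$$\hat\mu(\zeta)=\int\frac{d\mu(t)}{\zeta-t},\qquad\zeta\notin\operatorname{supp}\mu.$$
We use three properties of analytic capacity $\gamma$, in which $C$ is an absolute constant.

- Finite sets have capacity zero, and a continuum $\Gamma$ has $\gamma(\Gamma)\ge\operatorname{diam}(\Gamma)/4$; see [16, Chapter 1].
- If a compact set $E$ is the union of countably many Borel sets $E_i$, then $\gamma(E)\le C\sum_i\gamma(E_i)$; see [15, Theorem 1.4].
- For $a>0$, $\gamma(\{|\hat\mu|>a\})\le C\|\mu\|/a$; see [14, Proposition 2.1] together with [15, Theorem 1.1].

They imply that there is an absolute constant $C_1$ with the following property.

$(*)$ *If $\mu_1,\mu_2,\mu_3$ are finitely supported and have total variation at most $1$, then every continuum of diameter at least $1$ contains a point outside their supports at which $|\hat\mu_1|,|\hat\mu_2|,|\hat\mu_3|\le C_1$.*

The use of these theorems of Tolsa to estimate Cauchy transforms of measures that annihilate polynomials comes from the work of Brennan [2] and of Aleman, Richter and Sundberg [1] on bounded point evaluations.

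Let $\chi_r$ be the indicator function of the disk $|t|\le r$. Let $\psi(u)=\min\{u,u^{-2}\}$ for $u>0$, and $\psi(0)=0$.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. If $p\in\Pi_m^{(0)}$, $r>0$ and $\max_{|t|\le r}|p(t)|>L>1$, then some $s\in\Pi_{m-1}$ satisfies*
$$|s(t)-\chi_r(t)|\le C_0\big(\psi(|t|/r)+|p(t)|/L\big),\qquad t\in\mathbb C.\tag{4.2}$$

*Proof.* By scaling, assume $r=1$. The weight $W(t)=\psi(|t|)+|p(t)|/L$ is positive everywhere. Let $\mu$ be a finitely supported measure that annihilates $\Pi_{m-1}$ and satisfies $\int W\,d|\mu|\le1$. We first show that
$$\Big|\int\chi_1\,d\mu\Big|\le C_0.\tag{4.3}$$

The measures $\mu_1=t\chi_1\mu$, $\mu_2=t^{-2}(1-\chi_1)\mu$ and $\mu_3=p\mu/L$ have total variation at most $1$. Since $(p(\zeta)-p(t))/(\zeta-t)$ belongs to $\Pi_{m-1}$ as a function of $t$, we have $p\hat\mu=L\hat\mu_3$. Consider the identities
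$$\frac\zeta{\zeta-t}=1+\frac t{\zeta-t}=-\frac\zeta t-\frac{\zeta^2}{t^2}+\frac{\zeta^3}{t^2(\zeta-t)}.$$
Integrate against $\mu$, using the first form for $|t|\le1$ and the second for $|t|>1$. This gives
$$H(\zeta):=\int\chi_1\,d\mu-\int_{|t|>1}\Big(\frac\zeta t+\frac{\zeta^2}{t^2}\Big)d\mu(t)
=\frac{\zeta L}{p(\zeta)}\hat\mu_3(\zeta)-\hat\mu_1(\zeta)-\zeta^3\hat\mu_2(\zeta)$$
whenever $\zeta\notin\operatorname{supp}\mu$ and $p(\zeta)\neq0$.

A component of $\{|p|>L\}$ meets the unit disk, and it is unbounded by the maximum principle. Each annulus $2i\le|\zeta|\le2i+1$, $i=1,2,3$, therefore contains a continuum of diameter at least $1$ on which $|p|>L$. By $(*)$, there are points $\zeta_i$ in these annuli with
$$|H(\zeta_i)|\le(7+1+7^3)C_1.$$
The three points have mutual distances at least $1$ and moduli at most $7$. Since $H\in\Pi_2$, Lagrange interpolation bounds $|H(0)|$ by an absolute constant. This is (4.3).

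Now let $\Sigma\subset\mathbb C$ be finite. By (4.3) and duality for the norm $\max_\Sigma|f|/W$, some $s\in\Pi_{m-1}$ satisfies (4.2) on $\Sigma$. The set of such $s$ is compact when $\Sigma$ has at least $m$ points. These compact sets have the finite intersection property, and any common element satisfies (4.2) on $\mathbb C$. □

**Theorem 4.3.** *Let $A$ satisfy (4.1) and let $\alpha>\alpha_\kappa$. Then GMRES is a regularization method for $\{A,b\}$ with constant $\alpha$ for every $b\in\mathcal R(A)$. For each $\kappa\ge1$, the statement becomes false if $\alpha_\kappa$ is replaced by a smaller number.*

*Proof.* The second assertion follows from Example 4.1. For a bounded function $f$ on the spectrum, put $f(A)=Sf(\Lambda)S^{-1}$. The spectral theorem shows that
$$|f|\le\sum_i|f_i|\quad\Longrightarrow\quad\|f(A)y\|\le\kappa\sum_i\|f_i(A)y\|.\tag{4.4}$$
Wielandt's inequality [8, Section 7.4] states that, for orthogonal $u$ and $v$,
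$$|\langle Su,Sv\rangle|\le\frac{\kappa^2-1}{\kappa^2+1}\|Su\|\|Sv\|.$$
It implies $\|Su\|\le\alpha_\kappa\|S(u+v)\|$, and hence $\|\chi_r(A)\|\le\alpha_\kappa$.

Since $\Lambda$ is injective, $\chi_r(A)y\to0$ as $r\searrow0$ for every $y$. By Runge approximation, $\chi_r(A)$ is a norm limit of operators $g(A)$, where $g$ is a polynomial with $g(0)=1$. The GMRES discrepancies thus tend to zero, and the rule always terminates. Let $p$ be the discrepancy polynomial at step $m_\delta$.

Let $J\ge1$ be an integer and let $L>1$; both are fixed below. Suppose that
$$\max_{|t|\le r}|p(t)|>L.\tag{4.5}$$
Put
$$R=2^Jr,\qquad\phi_R(t)=\min\{1,R^2/|t|^2\},\qquad\chi=\frac1J\sum_{j=1}^J\chi_{2^jr}.$$
Then $0\le\chi\le\phi_R$ and $\|\chi(A)\|\le\alpha_\kappa$. Summation of geometric series gives
$$\sum_{j=1}^J\psi\big(|t|/(2^jr)\big)\le4\phi_R(t).$$
Average the polynomials that Lemma 4.2 provides for the radii $2^jr$, $1\le j\le J$. The result is a polynomial $s\in\Pi_{m_\delta-1}$ with
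$$|s-\chi|\le\frac{4C_0}J\phi_R+\frac{C_0}L|p|,\qquad|s(0)|\ge1-\frac{C_0}L.$$
From (2.1), (4.4) and (1.2) we obtain
$$\Big(1-\frac{C_0}L\Big)\alpha\delta\le\alpha_\kappa\delta+\kappa\|\phi_R(A)b\|+\frac{4C_0\kappa}J\big(\|\phi_R(A)b\|+\kappa\delta\big)+\frac{C_0\kappa}L\alpha\delta.$$
Because $\alpha>\alpha_\kappa$, we can fix $J$, $L$ and $c>0$, depending only on $\alpha$ and $\kappa$, so that (4.5) implies
$$\|\phi_R(A)b\|\ge c\delta.\tag{4.6}$$

The functions $t\phi_R(t)/R$ are bounded by $1$ and tend pointwise to zero as $R\searrow0$. Since $b=Ax$, dominated convergence gives $\|\phi_R(A)b\|=o(R)$. Fix $K>0$ and take $r=K\delta$. Then (4.6) fails for all small $\delta$. For these $\delta$ and all data (1.2), we conclude that $|p|\le L$ on $|t|\le r$. By the maximum principle, $|q_p|\le(L+1)/r$ on the same disk.

We finish with the spectral splitting used in the selfadjoint theory [7, 12]. The error $e=x-x^\delta_{m_\delta}$ satisfies
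$$e=p(A)x-q_p(A)(b^\delta-b),\qquad\|Ae\|\le(\alpha+1)\delta.$$
Using (4.4) and $1-\chi_r(t)\le|t|/r$, we find
$$\|\chi_r(A)e\|\le\kappa L\|\chi_r(A)x\|+\frac{\kappa(L+1)}K,\qquad\|e-\chi_r(A)e\|\le\frac{\kappa(\alpha+1)}K.$$
The upper limit of the supremum in (1.3) is therefore at most $\kappa(L+\alpha+2)/K$. Since $K$ is arbitrary, (1.3) follows. □

We make no claim about the endpoint $\alpha=1$ in Theorem 3.3(i), or about the endpoint $\alpha=\alpha_\kappa$ in Theorem 4.3.
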